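# Collapse at Every Weight: Sharp Batch Size Thresholds for Conditional Wasserstein Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional generators for inverse problems can be trained by matching batches from the joint distribution, with a weight $\beta$ that penalizes transport of the observation. An infinite weight turns this loss into regression, and one may hope that a moderate weight yields a posterior sampler. We show that in high dimension no fixed weight does so unless the batch size exceeds an explicit exponential threshold. For denoising a standard Gaussian vector in $\mathbb R^d$ at noise level $\sigma$, we determine the exponent exactly. Below it, all near-minimizers of the loss collapse, and they approximate the posterior no better than a point mass at its mean. Drawing new observations for the generated batch does not remove the obstruction. The threshold is then $\big((1+\sqrt{1+\sigma^2})/\sigma\big)^d$, the exponential of Wyner's common information. We also prove collapse for log-concave product priors, and show that far above the Gaussian threshold the best weight is $(1+\sigma^2)^{-3/2}<1$.

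## 1 Introduction

A conditional generator turns an observation $y$ and a latent variable into a sample $G$, which should follow the posterior $P_{X|Y=y}$. Chemseddine, Hagemann and Wald [9] measure its quality by the conditional Wasserstein distance. They define this distance through couplings that do not move the observation, and prove that

$$W_{2,Y}^2(P_{Y,G},P_{Y,X})=\mathbb E_{y\sim P_Y}\big[W_2^2(P_{G|Y=y},P_{X|Y=y})\big].$$

For training they relax the constraint to the cost

$$c\big((\tilde y,g),(y,x)\big)=|g-x|^2+\beta|\tilde y-y|^2. \tag{1}$$

This is motivated by [9, Proposition 12], where optimal plans become diagonal in $y$ as $\beta\to\infty$. Their $\beta$-Sinkhorn generator minimizes a slightly regularized transport cost between a data batch $(y_i,x_i)_{i\le n}$ and a generated batch $(y_i,g_i)_{i\le n}$. For $\beta=\infty$ this is least squares regression, whose solution is the posterior mean. A finite weight serves as a compromise. The natural strengthening of their results would be a posterior guarantee for this generator with a well chosen $\beta$.

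We determine which batch sizes rule out such a guarantee. Let $Y=X+\sigma\Xi$ with independent standard Gaussian vectors $X,\Xi\in\mathbb R^d$, and let $d\to\infty$. If

$$n\le\Big(\frac{1+\sqrt{1+\sigma^2}}{\sigma}\Big)^d,$$

then for every $\beta>0$ the near-minimizers of the expected batch loss collapse, and their conditional Wasserstein error is asymptotically at least that of regression. For $\sigma=0.1$ this covers batches of size $20^d$. The generator is unrestricted and the supply of training data is unlimited, so the obstruction lies in the loss itself.

There are two causes. First, the optimal matching may pair each generated point with the data point that has the same observation. The second cause is also present when no such data point exists. The optimality conditions for the two terms of (1) then leave room for only one output per observation, unless the batch is large enough to resolve the noise.

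**Contributions**

- We prove collapse to the posterior mean at every weight for general product problems, up to an explicit exponential batch size (Corollary 5).
- For log-concave priors and linear forward operators, we show that collapse persists when the two batches are independent (Theorem 6).
- For Gaussian denoising we find the sharp threshold for both ways of drawing the batches (Theorem 8).
- We bound the posterior error from below above the threshold, with an asymptotically optimal constant, and identify the weight that attains it (Proposition 11).

**Related work.** The closest work is the extended version [8] of [9]. It shows that empirical diagonal plans can converge to a non-optimal coupling, and that the relaxed cost repairs this along suitable sequences of weights and sample sizes. It treats two fixed measures and does not describe the minimizers of the loss. Loss of diversity in conditional GANs is reported in [1, 16], and [3] relates it to the fact that the observations in a batch are distinct.

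Without conditioning, batch Wasserstein losses are known to have wrong minimizers [5, 17], including point masses for batch size one [12]. Convergence rates for the expected batch plan between fixed measures are given in [6].

Our reduction to one block is a random coding argument of a standard kind. It uses Wyner's soft covering idea [20], and the limit is a variant of information-constrained transport [4, 15]; see also [13]. We do not claim this principle as new. The bivariate Gaussian rate-distortion problem, its degenerate solutions and its relation to common information are treated in [19, 21]. The application of the Brascamp–Lieb inequality to the conditional laws of an entropic plan follows Chewi and Pooladian [10]. Our contribution is the collapse at all weights, its thresholds and the resulting error bounds.

## 2 Background

Let $\mu$ be the law of one block $B=(Y,X)\in\mathbb R^m\times\mathbb R^q$. We write

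$$f(y)=\mathbb E[X\mid Y=y],\qquad V=\mathbb E|X-f(Y)|^2 .$$

The inverse problem consists of $d$ independent blocks. Bold letters denote vectors of $d$ blocks, and maps such as $f$ act on them blockwise. A *generator* is a law $\nu_d$ of $\mathbf A=(\tilde{\mathbf Y},\mathbf G)$ with finite second moment and $\tilde{\mathbf Y}\sim P_Y^{\otimes d}$. It need not be a product measure. Its loss is

$$L(\nu_d)=\mathbb E\min_{\phi\in S_n}\frac1n\sum_{i=1}^n c(\mathbf A_i,\mathbf B_{\phi(i)}),$$

where the pairs $(\mathbf A_i,\mathbf B_i)$ are i.i.d. with $\mathbf A_i\sim\nu_d$ and $\mathbf B_i\sim\mu^{\otimes d}$. We consider two schemes.

- With *shared observations*, as in [9], we have $\tilde{\mathbf Y}_i=\mathbf Y_i$, and $\mathbf G_i,\mathbf X_i$ are independent given $\mathbf Y_i$.
- With *fresh observations*, $\mathbf A_i$ and $\mathbf B_i$ are independent.

Unless stated otherwise, $\beta>0$ is fixed, $d\to\infty$, and $n=n_d\ge2$ satisfies $\frac1d\log n\to\rho\in[0,\infty)$. Constant and polynomial batch sizes correspond to $\rho=0$.

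**Definition 1.** A sequence of generators is *minimizing* if $L(\nu_d)\le\inf L+o(d)$. Its *posterior error* is

$$\mathcal E=\liminf_{d\to\infty}\tfrac1d W_{2,Y}^2(\nu_d,\mu^{\otimes d}).$$

It *collapses* to the maps $t_0,t_1\in L^2(P_Y;\mathbb R^q)$ if

$$\mathbb E\min_{j=0,1}|\mathbf G-t_j(\tilde{\mathbf Y})|^2=o(d).$$

Regression, that is $\mathbf G=f(\tilde{\mathbf Y})$, has posterior error $V$. For given $\mu$ and $\rho$, our results will have $t_0=t_1$ except for at most one value of $\beta$.

**Remark 2.** A coupling of two measures with $n$ atoms has mutual information at most $\log n$. Hence the Sinkhorn divergence with entropic parameter $\varepsilon$ differs from the unregularized batch cost by at most $\varepsilon\log n$. If $\varepsilon\log n=o(d)$, the two losses have the same minimizing sequences. Our asymptotic results therefore cover the Sinkhorn generators of [9] with such $\varepsilon$.

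We write $h$ for differential entropy and $I$ for mutual information, both in nats. We use their standard properties [11], including Shannon's lower bound

$$I(G;X)\ge h(X)-\frac q2\log\frac{2\pi e\,\mathbb E|G-X|^2}{q}. \tag{2}$$

## 3 A Simple Example

A finite weight can already cause exact collapse in a single block. Let $Y$ be uniform on $[0,1]^2$, let $X$ be an independent random sign, and use shared observations. The total cost of a permutation is

$$\sum_i(G_i-X_i)^2-\sum_i\big[2G_i(X_{\phi(i)}-X_i)-\beta|Y_i-Y_{\phi(i)}|^2\big].$$

Bound each bracket by the sum of its positive parts over all partners $j\ne i$. Given the observations and $G_i\neq0$, the term $2G_i(X_j-X_i)$ equals $4|G_i|$ with probability $1/4$ and is nonpositive otherwise. Since $\int_{\mathbb R^2}(4|g|-\beta|y|^2)_+\,\mathrm dy=8\pi g^2/\beta$, we obtain

$$L(\nu)\ge1+\Big(1-\frac{2\pi(n-1)}\beta\Big)\mathbb E[G^2].$$

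The generator $G=0$ has loss $1$. It is therefore the only minimizer when $\beta>2\pi(n-1)$, although every posterior is uniform on $\{-1,1\}$. The example suggests lowering the weight. We will see that in high dimension this does not help.

## 4 Reduction to One Block

From now on $\mu$ has a Lebesgue density and a finite fourth moment. Let $\Pi$ be the set of laws $\gamma$ of $(A,B)=(\tilde Y,G,Y,X)$ with finite second moment, $\tilde Y\sim P_Y$ and $B\sim\mu$. Put $C(\gamma)=\mathbb E\,c(A,B)$ and $I(\gamma)=I(A;B)$. The *block problem* is

$$F=F(\rho)=\inf\{C(\gamma):\gamma\in\Pi,\ I(\gamma)\le\rho\}. \tag{3}$$

We call a law *deterministic* if $G$ is almost surely a function of $\tilde Y$.

**Proposition 3.** *The infimum in (3) is attained, and the following hold.*

1. *Every optimizer satisfies $\mathbb E[X\mid A]=G$ and $\mathbb E[Y\mid A]=\ell(\tilde Y)$ for some Borel map $\ell$. In particular, $G=\mathbb EX$ if $\rho=0$.*
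2. *If $\rho>0$, there is $\theta>0$ such that every optimizer has $I(\gamma)=\rho$ and minimizes $J_\theta=C+2\theta I$ on $\Pi$.*
3. *If all optimizers are deterministic, they have the same map.*

*Proof.* Sublevel sets of $C$ are tight, and $C$ and $I$ are weakly lower semicontinuous. This gives existence.

Replacing $A$ by a randomized function of $A$ does not increase $I$. Replacing $G$ by $\mathbb E[X\mid A]$ lowers the cost by $\mathbb E|G-\mathbb E[X\mid A]|^2$, which must therefore vanish. Next let $\hat Y=\mathbb E[Y\mid A]$. Every randomized function $\tilde Y'\sim P_Y$ of $A$ satisfies

$$\mathbb E|\tilde Y'-Y|^2=\mathbb E|\tilde Y'-\hat Y|^2+\mathbb E|\hat Y-Y|^2,$$

and $(\tilde Y',\hat Y)$ can realize any coupling of its two marginals. Thus $(\tilde Y,\hat Y)$ is an optimal quadratic coupling. By Brenier's theorem [18], such a coupling is induced by a map when its first marginal has a density. This proves part 1.

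The functional $I$ is convex on $\Pi$ because the law of $B$ is fixed. Hence $F$ is convex and nonincreasing. It is positive, since $G=X$ would give $I=\infty$. It tends to zero as $\rho\to\infty$, since we may obtain $A$ by resampling $B$ within the cells of a fine finite partition. Therefore $F$ has a subgradient $-2\theta<0$ at every $\rho>0$. For $\gamma\in\Pi$ with $I(\gamma)<\infty$,

$$C(\gamma)\ge F(I(\gamma))\ge F(\rho)-2\theta\,(I(\gamma)-\rho),$$

which gives part 2. Part 3 follows because the average of two optimizers is an optimizer. ∎

With shared observations, the block problem competes with regression. Set

$$F^*=\begin{cases}\min\{V,F\}&\text{for shared observations,}\\ F&\text{for fresh observations.}\end{cases}$$

Let $\mathcal M$ consist of the following laws:

- the $A$-marginals of all optimizers of (3), if $F=F^*$;
- the law $\nu_f$ of $(Y,f(Y))$, if the observations are shared and $V=F^*$.

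**Theorem 4.** *We have $\inf L=dF^*+o(d)$, and $(\nu^{\otimes d})_d$ is minimizing for every $\nu\in\mathcal M$. Every minimizing sequence has the following properties.*

1. *Its posterior error satisfies $\mathcal E\ge\inf_{\nu\in\mathcal M}W_{2,Y}^2(\nu,\mu)$.*
2. *If $\mathcal M=\{\nu\}$, the law of a uniformly chosen block converges weakly to $\nu$.*
3. *If all elements of $\mathcal M$ are deterministic, there are at most two of them, the sequence collapses to their maps, and $\mathcal E\ge V$.*
4. *With shared observations, the expected fraction of fixed points of the optimal permutation tends to $1$ if $V<F$, and to $0$ if $F<V$.*

The proof is in Appendix A and is also valid for $\beta=0$. Two different maps can occur in part 3 only if $F=V$. This happens for at most one weight: finite information forces $\mathbb E|\tilde Y-Y|^2>0$, so $F$ is strictly increasing in $\beta$.

## 5 Collapse for General Priors

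The first cause of collapse requires no further assumption on the prior or the forward model.

**Corollary 5.** *Use shared observations and assume*

$$\rho\le h(X)-\frac q2\log\frac{2\pi eV}{q}.$$

*For every $\beta>0$, every minimizing sequence satisfies $\mathbb E|\mathbf G-f(\tilde{\mathbf Y})|^2=o(d)$. If the inequality is strict, the same holds for arbitrary weights $\beta_d\ge0$.*

*Proof.* By (2), an optimizer of (3) has $\mathbb E|G-X|^2\ge V$. The other term of the cost is positive, so $F>V$ and $\mathcal M=\{\nu_f\}$. Now apply Theorem 4.

Under strict inequality we have $F>V$ even for $\beta=0$. A minimizing sequence for the weights $\beta_d$ has loss at most $dV+o(d)$, by comparison with regression. It is therefore also minimizing for $\beta=0$. ∎

In this regime the optimal batch plan is almost diagonal, as in the denoising experiment of [9, Section 6], while the generator has no diversity. A diagonal batch plan is thus no evidence of posterior recovery.

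Fresh observations remove the diagonal altogether. The next theorem shows that the generator collapses nevertheless.

**Theorem 6.** *Let $Y=KX+\sigma\Xi$, where $K$ is an injective matrix and $\Xi$ is standard Gaussian and independent of $X$. Assume that $X$ has a log-concave density and that $\mathbb Ee^{\lambda|X|}<\infty$ for all $\lambda$. Put $\tau=\sigma\|K^+\|$, where $K^+$ is the pseudoinverse and the norm is the operator norm. If*

$$\rho\le h(X)-\frac q2\log(2\pi e\tau^2),$$

*then for every $\beta>0$ and both schemes, every minimizing sequence collapses and has $\mathcal E\ge V$.*

For example, for the uniform prior on $[0,1]^d$, $K=1$ and $\sigma=0.1$, the theorem covers $n\le2.4^d$.

*Proof.* By Theorem 4 it suffices to show that every optimizer $\gamma$ of (3) is deterministic. We may assume $\rho>0$. Let $\theta$ be as in Proposition 3, and let $\nu$ be the $A$-marginal of $\gamma$.

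*Step 1: the bound on $\rho$ forces $\theta\ge\tau^2$.* Fix a coordinate $k$ and put $\Delta=X_k-G_k$ and $D=\mathbb E\Delta^2$. For $\lambda>0$ let $S=\sqrt\lambda\,\Delta+N$, where $N$ is an independent standard Gaussian. Replace $G_k$ by

$$G_k+\frac{\sqrt\lambda D}{1+\lambda D}\,S.$$

The cost decreases by $\lambda D^2/(1+\lambda D)$. The information increases by at most $I(S;B\mid A)\le\frac12\log(1+\lambda D)\le\lambda D/2$. Since $\gamma$ minimizes $J_\theta$,

$$\frac{\lambda D^2}{1+\lambda D}\le\theta\lambda D .$$

Dividing by $\lambda$ and letting $\lambda\to0$ gives $D\le\theta$. Hence $\mathbb E|G-X|^2\le q\theta$. By (2) we obtain $\rho\ge h(X)-\frac q2\log(2\pi e\theta)$, and therefore $\theta\ge\tau^2$.

*Step 2: conditioning on $A$ does not increase the covariance of the noise.* The law $\gamma$ minimizes $C+2\theta\,\mathrm{KL}(\cdot\,|\,\nu\otimes\mu)$ among the couplings of $\nu$ and $\mu$. For a nonnegative cost in $L^1(\nu\otimes\mu)$, this minimizer has density $e^{-c(a,b)/(2\theta)}$ times a positive function of $a$ and a positive function of $b$ [14, Theorem 4.2]. Write $\langle a,b\rangle_\beta=\langle g,x\rangle+\beta\langle\tilde y,y\rangle$. Absorbing the squares into these two functions gives

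$$\frac{\mathrm d\gamma}{\mathrm d(\nu\otimes\mu)}(a,b)=\exp\big(\langle a,b\rangle_\beta/\theta-\Phi(a)-\Psi(b)\big).$$

The second marginal constraint says that, for $\mu$-almost every $b$,

$$\Psi(b)=\log\int e^{\langle a,b\rangle_\beta/\theta-\Phi(a)}\,\mathrm d\nu(a).$$

We use this formula for all $b$. Then $\Psi$ is convex with values in $(-\infty,\infty]$ and finite $\mu$-almost everywhere, so it has an affine minorant. Consequently, for every $a$, the formula

$$\gamma_a(\mathrm db)\propto e^{\langle a,b\rangle_\beta/\theta-\Psi(b)}\,\mu(\mathrm db)$$

defines a probability measure with all exponential moments. For $\nu$-almost every $a$ it is the law of $B$ given $A=a$. A subscript $a$ will denote moments under $\gamma_a$.

In the coordinates $(x,\xi)$ with $y=Kx+\sigma\xi$, the density of $\gamma_a$ is $e^{-|\xi|^2/2}$ times a log-concave function. Marginals of log-concave functions are log-concave by Prékopa's theorem, so the density of $\Xi$ under $\gamma_a$ has the same form. A density of this form has covariance at most the identity [7, Theorem 5.1]. Thus

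$$\operatorname{Cov}_a(\Xi)\preceq\mathrm{Id}\qquad\text{for every }a. \tag{4}$$

*Step 3: two outputs for one observation force $\theta<\tau^2$.* By Proposition 3, $\nu$ is concentrated on the set

$$\{a=(\tilde y,g):\ \mathbb E_aX=g,\ \mathbb E_aY=\ell(\tilde y)\}.$$

Suppose that this set contains $(\tilde y,g)$ and $(\tilde y,g+v)$ with $v\ne0$. Put

$$a_s=(\tilde y,g+sv),\qquad U=\langle v,X\rangle,\qquad U'=\langle v,K^+Y\rangle .$$

Then $U'-U=\sigma\langle v,K^+\Xi\rangle$. Moreover $\operatorname{Var}_{a_s}(U')>0$, because $\gamma_{a_s}$ has a density and $(K^+)^{\mathsf T}v\neq0$. Differentiating the exponential tilt and using (4), we find

$$\theta\frac{\mathrm d}{\mathrm ds}\mathbb E_{a_s}[U-2U']=\operatorname{Cov}_{a_s}(U-2U',U)=\operatorname{Var}_{a_s}(U'-U)-\operatorname{Var}_{a_s}(U')<\tau^2|v|^2 .$$

Between $s=0$ and $s=1$, the mean of $U$ increases by $|v|^2$, while the mean of $U'$ returns to its initial value. Integration gives $\theta<\tau^2$, contradicting Step 1. The set therefore contains at most one point over each $\tilde y$, and $\nu$ is deterministic. ∎

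## 6 Sharp Thresholds for Gaussian Priors

Let $m=q=1$, $X\sim\mathcal N(0,1)$ and $Y=X+\sigma\Xi$. The correlation of $X$ and $Y$ is $r=(1+\sigma^2)^{-1/2}$, and $V=1-r^2$. In the calculations we rescale $Y$ and $\tilde Y$ to variance one. The weight then becomes $\bar\beta=\beta/r^2$, and the posterior becomes $\mathcal N(ry,V)$.

**Proposition 7.** *For all $\theta,\bar\beta>0$, the functional $J_\theta$ has a unique minimizer on $\Pi$. It is deterministic unless*

$$\bar\beta=\frac{\theta u}{1-u^2}\quad\text{and}\quad\theta<1-\frac{r^2}{u^2}\qquad\text{for some }u\in(r,1). \tag{5}$$

*If (5) holds, then $G=(r/u)\tilde Y+sN$ with a standard Gaussian $N$ independent of $\tilde Y$, and*

$$s^2=1-\theta-\frac{r^2}{u^2}>0,\qquad Ve^{-2I}=\theta(1-u^2),\qquad C=\theta\,\frac{1+3u}{1+u}. \tag{6}$$

The proof is in Appendix B. The function $(1-u^2)(1+3u)/u^3$ decreases strictly from $\infty$ to $0$ on $(0,1)$. Let $u_*$ be the point where it equals $2\sigma^2$, and define

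$$\rho_{\mathrm{fr}}=\frac12\log\frac{1+r}{1-r}=\operatorname{arsinh}\frac1\sigma,\qquad\rho_{\mathrm{sh}}=\frac12\log\frac{1+3u_*}{(1+u_*)(1-u_*^2)} .$$

The number $\rho_{\mathrm{fr}}$ is Wyner's common information of $X$ and $Y$. This is the infimum of $I(W;X,Y)$ over all $W$ that make $X$ and $Y$ conditionally independent [20, 21].

**Theorem 8.** *We have $\rho_{\mathrm{sh}}>\rho_{\mathrm{fr}}$. Let $\rho_c=\rho_{\mathrm{fr}}$ for fresh observations and $\rho_c=\rho_{\mathrm{sh}}$ for shared observations.*

1. *If $\rho\le\rho_c$, then for every $\beta>0$, every minimizing sequence collapses and has $\mathcal E\ge V$.*
2. *If $\rho>\rho_c$, there is a nonempty open interval of weights for which $\mathcal M$ consists of one nondegenerate Gaussian law $\nu$. For these weights, $(\nu^{\otimes d})_d$ is minimizing and does not collapse, and a uniformly chosen block of any minimizing sequence converges in law to $\nu$.*

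*Proof.* For $\rho=0$ all elements of $\mathcal M$ are deterministic, so let $\rho>0$. By Proposition 3, an optimizer of (3) minimizes some $J_\theta$ and has $I=\rho$. Conversely, if the unique minimizer of some $J_\theta$ has $I=\rho$, it is the unique optimizer of (3). Define

$$H_1(u)=(1-u^2)\Big(1-\frac{r^2}{u^2}\Big),\qquad H_2(u)=(1-u^2)\,V\,\frac{1+u}{1+3u}.$$

Eliminating $\theta$ from (5) and (6), we see that (3) has a non-deterministic optimizer exactly if

$$\bar\beta=\frac{Ve^{-2\rho}\,u}{(1-u^2)^2}\quad\text{and}\quad Ve^{-2\rho}<H_1(u)\qquad\text{for some }u\in(r,1). \tag{7}$$

With shared observations, its marginal belongs to $\mathcal M$ exactly if also $C\le V$, that is,

$$Ve^{-2\rho}\le H_2(u). \tag{8}$$

The function $H_1(u)=1+r^2-u^2-r^2/u^2$ increases strictly up to $u=\sqrt r$, where it attains its maximum $(1-r)^2=Ve^{-2\rho_{\mathrm{fr}}}$. Hence the inequality in (7) has a solution exactly if $\rho>\rho_{\mathrm{fr}}$.

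The function $H_2$ is strictly decreasing. The ratio $H_1/H_2$ increases strictly on $[r,1)$ and vanishes at $r$. At $u=\sqrt r$ it equals $(1+3u)/(1+u+u^2+u^3)>1$. Since $V=r^2\sigma^2$, the equation $H_1=H_2$ is equivalent to $(1-u^2)(1+3u)=2\sigma^2u^3$. It follows that $r<u_*<\sqrt r$ and

$$H_1(u_*)=H_2(u_*)=Ve^{-2\rho_{\mathrm{sh}}}<(1-r)^2 .$$

In particular $\rho_{\mathrm{sh}}>\rho_{\mathrm{fr}}$. If (7) holds with $u\le u_*$, or (8) holds with $u>u_*$, then $\rho>\rho_{\mathrm{sh}}$. So for $\rho\le\rho_c$ all elements of $\mathcal M$ are deterministic, and Theorem 4 gives part 1.

If $\rho>\rho_c$, the required inequalities hold strictly for $u$ near $\sqrt r$ in the fresh case, and for $u$ near $u_*$ in the shared case. The weight in (7) is continuous and strictly increasing in $u$, which gives an open interval of weights. Theorem 4 then gives part 2, except for the absence of collapse. For this, note that $|s\mathbf N-\mathbf w|^2\ge s^2|\mathbf N|^2-s^2\langle\mathbf N,\mathbf e\rangle^2$ for a unit vector $\mathbf e$ parallel to $\mathbf w$. Conditioning on $\tilde{\mathbf Y}$ therefore gives $\mathbb E\min_j|\mathbf G-t_j(\tilde{\mathbf Y})|^2\ge s^2(d-2)$ under $\nu^{\otimes d}$, for any two maps. ∎

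**Remark 9.** For $\sigma=0.1$, both $e^{\rho_{\mathrm{fr}}}$ and $e^{\rho_{\mathrm{sh}}}$ are about $20.05$. For $\sigma=1$ they are about $2.41$ and $2.43$. Theorem 6 gives collapse for $\rho\le\log(1/\sigma)$, so it misses the sharp exponent by only $\log2+o(1)$ as $\sigma\to0$.

Corollary 5 covers $\rho\le I(X;Y)=\rho_{\mathrm{fr}}-\log(1+r)$. Beyond this point, the Gaussian rate-distortion solution for $X$ together with an independent $\tilde Y$ gives $F\le e^{-2\rho}+2\bar\beta<V$ for small weights. For such weights and $I(X;Y)<\rho\le\rho_{\mathrm{sh}}$, the optimal permutation has almost no fixed points, and the generator still collapses. Both causes of collapse therefore occur for the loss of [9].

For a general invertible forward operator, each singular direction that stays random uses up its own common information.

**Corollary 10.** *Let $X\sim\mathcal N(0,\mathrm{Id}_q)$ and $Y=KX+\sigma\Xi$, where the square matrix $K$ has singular values $\kappa_1,\dots,\kappa_q>0$. For every $\beta>0$ and both schemes, every minimizing sequence satisfies*

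$$\mathcal E\ge\min\Big\{\sum_{k\notin S}\frac{\sigma^2}{\sigma^2+\kappa_k^2}\ :\ S\subset\{1,\dots,q\},\ \sum_{k\in S}\operatorname{arsinh}\frac{\kappa_k}\sigma\le\rho\Big\}.$$

*Proof.* After orthogonal changes of coordinates, $K$ is diagonal. By Theorem 4 it suffices to bound $W_{2,Y}^2(\nu,\mu)$ for $\nu\in\mathcal M$. Deterministic laws are covered by $S=\emptyset$, so let $\rho>0$ and let $\gamma$ be an optimizer of (3), with coordinate marginals $\gamma^k$.

Independence of the pairs $(Y_k,X_k)$ gives $I(\gamma)\ge\sum_kI(\gamma^k)$, with equality for product laws. The cost is additive. Hence each $\gamma^k$ minimizes the corresponding scalar functional $J_\theta$. Let $S$ be the set of $k$ for which $\gamma^k$ is not deterministic. By (5), (6) and $H_1\le(1-r)^2$, applied with noise level $\sigma/\kappa_k$, each $k\in S$ has $I(\gamma^k)>\operatorname{arsinh}(\kappa_k/\sigma)$. For $k\notin S$, the output $G_k$ is a function of the observation. It therefore contributes at least the posterior variance $\sigma^2/(\sigma^2+\kappa_k^2)$ to the error. ∎

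## 7 Choice of the Weight

We return to Gaussian denoising and ask how much a good weight can achieve above the threshold.

**Proposition 11.** *For all $\rho\geq0$, all $\beta>0$ and both schemes, every minimizing sequence satisfies*

$$\mathcal E\ge\min\Big\{V,\ \frac{r(1+r)}2\,e^{-2\rho}\Big\}. \tag{9}$$

*For fixed $\beta$, the smallest posterior error $\mathcal E_*(\rho,\beta)$ of a minimizing sequence satisfies*

$$\lim_{\rho\to\infty}e^{2\rho}\,\mathcal E_*(\rho,\beta)=\frac14\Big(\frac\beta{r^2}+\frac{r^4}\beta+2r^2\Big).$$

*The limit is minimal exactly at $\beta=r^3=(1+\sigma^2)^{-3/2}$, where it equals $r(1+r)/2$.*

*Proof.* A deterministic element of $\mathcal M$ has error at least $V$. Any other element is given by (6) with $I=\rho$. Its conditional laws are $\mathcal N(ry/u,s^2)$, so

$$W_{2,Y}^2(\nu,\mu)=|v|^2,\qquad v=(r/u,s)-p,\qquad p=(r,\sqrt V).$$

Since $|p|=1$, we have

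$$1-u^2\le2(1/u-1)=\frac{2v_1}r,\qquad\theta=1-|p+v|^2\le-2\langle p,v\rangle .$$

The quadratic form $v_1\langle p,v\rangle$ has eigenvalues $(r\pm1)/2$. Therefore

$$Ve^{-2\rho}=\theta(1-u^2)\le-\frac4r\,v_1\langle p,v\rangle\le\frac{2(1-r)}r\,|v|^2,$$

and (9) follows from Theorem 4.

Now fix $\bar\beta$, let $\eta=1-u^2\to0$ and put $\theta=\bar\beta\eta/u$. Eventually (5) holds and $C<V$, while $Ve^{-2\rho}=\bar\beta\eta^2/u$ runs through all small positive values. Thus $\mathcal M=\{\nu\}$ for large $\rho$. The lower bound $|v|^2$ of Theorem 4 is attained by $\nu^{\otimes d}$, so $\mathcal E_*=|v|^2$. Finally,

$$v_1\sim\frac{r\eta}2,\qquad v_2\sim-\frac{(\bar\beta+r^2)\eta}{2\sqrt V},$$

and hence $e^{2\rho}|v|^2\to\frac14(\bar\beta+r^2/\bar\beta+2r^2)$. Substituting $\bar\beta=\beta/r^2$ completes the proof. ∎

In this regime the best weight is smaller than the weight $\beta=1$ of the ordinary Wasserstein distance, and the error constant grows linearly for large $\beta$.

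## 8 Conclusions

The approximation of the conditional Wasserstein distance by a weighted joint cost does not extend to a posterior guarantee for batches below an explicit exponential size. Neither tuning a fixed weight nor drawing fresh observations removes this obstruction. For Gaussian denoising we obtained the exact exponents and the asymptotically best weight.

Our results concern independent blocks and hold up to errors of order $o(d)$. Above the threshold they determine the law of a typical block, but they do not decide whether exact minimizers use their latent variable. Weights tending to $0$ or $\infty$ with $d$ are covered only in Corollary 5. Sinkhorn divergences for which $\varepsilon\log n$ is of order $d$ or larger are not covered and may behave differently. The sharp threshold for non-Gaussian priors remains open.

## A Proof of Theorem 4

*Upper bound.* With shared observations, the identity permutation gives $L(\nu_f^{\otimes d})\le dV$. Now let $\gamma$ be an optimizer of (3) with $A$-marginal $\nu$. We show, for both schemes, that

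$$L(\nu^{\otimes d})\le dF+o(d). \tag{10}$$

If $\rho=0$, then $\gamma=\nu\otimes\mu$, and any fixed permutation without fixed points proves (10).

Let $\rho>0$ and $\gamma'=(1-\eta)\gamma+\eta\,\nu\otimes\mu$ with $0<\eta<1$. By convexity, $I(\gamma')<\rho$. Let $\Lambda$ be the density of $\gamma'^{\otimes d}$ with respect to $\nu^{\otimes d}\otimes\mu^{\otimes d}$. The law of large numbers for $\log\Lambda$ gives

$$p_d:=\gamma'^{\otimes d}\big(\Lambda>(n-1)/d^2\big)\to0 .$$

Put $Q_{ii}=0$ and, for $i\ne j$,

$$Q_{ij}=\frac{\Lambda(\mathbf A_i,\mathbf B_j)}{n-1}\,\mathbf 1\big\{\Lambda(\mathbf A_i,\mathbf B_j)\le(n-1)/d^2\big\}.$$

Then $\mathbb E\frac1n\sum_{i,j}Q_{ij}\,c(\mathbf A_i,\mathbf B_j)\le d\,C(\gamma')$. Let $R_i$ and $R_j'$ be the row and column sums of $Q$. Given $\mathbf A_i$, the entries of row $i$ are independent and bounded by $d^{-2}$, and their sum has mean at most one. Its conditional variance is thus at most $d^{-2}$, so $\mathbb E(R_i-1)_+\le1/d$. The same holds for $R_j'$. Moreover $\mathbb ER_i=1-p_d$.

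We round $Q$ to a doubly stochastic matrix, similarly to [2]. The matrix $Q'_{ij}=Q_{ij}/\max\{1,R_i,R_j'\}$ has row and column sums at most one, and

$$\sum_{i,j}(Q_{ij}-Q'_{ij})\le\sum_i(R_i-1)_++\sum_j(R_j'-1)_+ .$$

By symmetry, its row and column deficits $\epsilon_i,\epsilon_j'\in[0,1]$ have means at most $p_d+2/d$. Adding $\epsilon_i\epsilon_j'/\sum_l\epsilon_l$, with $0/0=0$, makes it doubly stochastic. The additional expected cost is at most

$$2(1+\beta)\,\mathbb E\big[\epsilon_1|\mathbf A_1|^2+\epsilon_1'|\mathbf B_1|^2\big]=O\big(d\sqrt{p_d+2/d}\big).$$

Here we used the Cauchy–Schwarz inequality and the fact that $G=\mathbb E[X\mid A]$ has a finite fourth moment. By Birkhoff's theorem, the best permutation costs no more than this matrix. Letting $d\to\infty$ and then $\eta\to0$ proves (10).

*A random matched pair.* Consider any sequence with $L(\nu_d)\le dF^*+o(d)$. By the upper bound, this includes all minimizing sequences. Choose an optimal permutation $\phi$ measurably. Let $\iota$ be an independent uniform batch index, and put $(\mathbf A,\mathbf B)=(\mathbf A_\iota,\mathbf B_{\phi(\iota)})$. Then $\mathbf A\sim\nu_d$ and $\mathbf B\sim\mu^{\otimes d}$.

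Let $(A,B)=(\tilde Y,G,Y,X)$ be the block of this pair at an independent uniform position $k$. Then $\mathbb E\,c(A,B)=L(\nu_d)/d$, and in particular $\mathbb E|G|^2=O(1)$. Put $T=\mathbf 1\{\phi(\iota)\ne\iota\}$ for shared observations and $T=1$ for fresh observations.

Let $\delta_d=\mathbb ET$, and let $\gamma_d$ be the law of $(A,B)$ given $T=1$. It suffices to prove all claims along a further subsequence of any given subsequence. We may thus assume that $\delta_d\to\delta$. If $\delta>0$, tightness allows us to assume also that $\gamma_d$ converges weakly to a law $\gamma$ with finite second moment.

For $\varphi\in L^2(\mu)$, averaging over $k$ and applying the Cauchy–Schwarz inequality gives

$$\Big|\mathbb E[T\varphi(B)]-\delta_d\int\varphi\,\mathrm d\mu\Big|\le\frac{\|\varphi\|_{L^2(\mu)}}{\sqrt d}. \tag{11}$$

The same estimate holds for any vector with i.i.d. blocks, in particular for $\tilde{\mathbf Y}$. Hence $\gamma\in\Pi$ if $\delta>0$.

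*Information bound.* Let $\delta>0$. Every pair $(\mathbf A_i,\mathbf B_j)$ that can be selected when $T=1$ has law $\nu_d\otimes\mu^{\otimes d}$. There are at most $n^2$ such pairs, and given the batches each is selected with probability at most $1/n$. Therefore the law of $(\mathbf A,\mathbf B)$ given $T=1$ has density at most $n/\delta_d$ with respect to $\nu_d\otimes\mu^{\otimes d}$. With all laws and expectations conditioned on $T=1$, we obtain

$$\log\frac n{\delta_d}\ge\mathbb E\,\mathrm{KL}(P_{\mathbf B|\mathbf A}\,|\,\mu^{\otimes d})\ge d\,\mathbb E\,\mathrm{KL}(P_{B|\mathbf A,k}\,|\,\mu)\ge d\,\mathrm{KL}(\gamma_d\,|\,\gamma_d^A\otimes\mu),$$

where $\gamma_d^A$ denotes the $A$-marginal. The three steps use the chain rule, superadditivity with respect to a product measure, and convexity. Joint lower semicontinuity of $\mathrm{KL}$ gives $I(\gamma)\le\rho$. Hence $\liminf C(\gamma_d)\ge C(\gamma)\ge F$.

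*Fixed points.* For shared observations put $\mathbf w=\mathbf G_\iota-f(\mathbf Y_\iota)$ and $\boldsymbol\zeta=\mathbf X_\iota-f(\mathbf Y_\iota)$. On $\{T=0\}$ the cost is $|\mathbf w-\boldsymbol\zeta|^2$. We have $\mathbb E\big||\boldsymbol\zeta|^2-dV\big|=O(\sqrt d)$.

Given $\mathbf A_\iota$, the blocks of $\boldsymbol\zeta$ are independent and centered. Their conditional second moments $V_1,\dots,V_d$ satisfy $\mathbb E\max_lV_l\le(d\,\mathbb EV_1^2)^{1/2}$. Thus

$$\mathbb E|\langle\mathbf w,\boldsymbol\zeta\rangle|\le\mathbb E\big[|\mathbf w|\max_lV_l^{1/2}\big]=O(d^{3/4}).$$

Both error bounds hold in $L^1$, so they remain valid after multiplication by $1-T$. For both schemes we conclude that

$$\frac{L(\nu_d)}d=(1-\delta_d)V+\mathbb E\big[(1-T)|G-f(\tilde Y)|^2\big]+\mathbb E[T\,c(A,B)]+o(1).$$

The lower limit of the right-hand side is at least $(1-\delta)V+\delta F\ge F^*$. This proves $\inf L=dF^*+o(d)$ and the claim on product generators.

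Since equality must hold throughout, we also get

$$\mathbb E\big[(1-T)|G-f(\tilde Y)|^2\big]\to0,\qquad\mathbb E[T\,c(A,B)]\to\delta F. \tag{12}$$

Furthermore, $\delta<1$ implies that the observations are shared and $V=F^*$. Likewise, $\delta>0$ implies that $F=F^*$, that $\gamma$ is an optimizer of (3), and that $C(\gamma_d)\to C(\gamma)$. This proves part 4. By (11) and (12), the law of $A$ converges to $(1-\delta)\nu_f+\delta\gamma^A$, which proves part 2.

*Posterior error.* Adjoin a vector $\mathbf X^*$ such that $(\tilde{\mathbf Y},\mathbf X^*)\sim\mu^{\otimes d}$ and $\mathbb E|\mathbf G-\mathbf X^*|^2\le W_{2,Y}^2(\nu_d,\mu^{\otimes d})+1$, keeping $k$ independent of all other variables. Let $X^*$ be its $k$-th block. By (12), and by (11) applied to $(\tilde{\mathbf Y},\mathbf X^*)$,

$$\mathbb E\big[(1-T)|G-X^*|^2\big]\to(1-\delta)V .$$

If $\delta>0$, the laws of $(\tilde Y,G,X^*)$ given $T=1$ are tight. Under every limit point, $(\tilde Y,G)\sim\gamma^A$ and, by (11), $(\tilde Y,X^*)\sim\mu$. Hence

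$$\liminf\mathbb E\big[T|G-X^*|^2\big]\ge\delta\,W_{2,Y}^2(\gamma^A,\mu).$$

Since $W_{2,Y}^2(\nu_f,\mu)=V$, part 1 follows.

*Collapse.* Assume that all elements of $\mathcal M$ are deterministic. Let $t_0=f$ if $\nu_f\in\mathcal M$. If $F=F^*$, let $t_1$ be the common map from Proposition 3. If only one of the two maps is defined, set the other equal to it. It suffices to show

$$\mathbb E\big[(1-T)|G-t_0(\tilde Y)|^2\big]\to0,\qquad\mathbb E\big[T|G-t_1(\tilde Y)|^2\big]\to0 .$$

The first limit is (12) if $t_0=f$. Otherwise $\delta=1$, and it follows from (12) and the integrability of $|f-t_0|^2$.

If $\delta=0$, the second limit follows from (12) and

$$|G-t_1(\tilde Y)|^2\le3c(A,B)+3|X|^2+3|t_1(\tilde Y)|^2 .$$

Let $\delta>0$. The convergence $C(\gamma_d)\to C(\gamma)$ makes $c$ uniformly integrable under $\gamma_d$. The same holds for $|X|^2$, because the law of $X$ under $\gamma_d$ is bounded by $P_X/\delta_d$. Hence $|G|^2$ is uniformly integrable as well. For bounded continuous $t$,

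$$\|G-t_1(\tilde Y)\|_{L^2(\gamma_d)}\le\|G-t(\tilde Y)\|_{L^2(\gamma_d)}+\delta_d^{-1/2}\|t-t_1\|_{L^2(P_Y)}.$$

The right-hand side tends to $(1+\delta^{-1/2})\|t-t_1\|_{L^2(P_Y)}$, which can be made arbitrarily small. This proves the collapse.

Finally, a deterministic law with map $t$ has $W_{2,Y}^2(\nu,\mu)=\mathbb E|t(Y)-X|^2\ge V$. Part 1 therefore gives $\mathcal E\ge V$. ∎

## B Proof of Proposition 7

We first recall reverse water-filling [11, Chapter 10], with the uniqueness statement that we need. Let $Z\sim\mathcal N(0,M)$ with $M\succ0$. The functional

$$\mathbb E|\hat Z-Z|^2+2\theta I(\hat Z;Z) \tag{13}$$

is minimized by exactly one joint law. Under this law, $\hat Z$ and $Z-\hat Z$ are independent centered Gaussians with covariances $(M-\theta)_+$ and $\Sigma_*=\min\{M,\theta\}$. Both functions are applied to the eigenvalues of $M$.

Indeed, let $W=\mathbb E[Z\mid\hat Z]$ and $\Sigma=\operatorname{Cov}(Z-W)\preceq M$. Finite information requires $\Sigma\succ0$, and then (13) is at least

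$$\mathbb E|\hat Z-W|^2+\operatorname{tr}\Sigma+\theta\log\frac{\det M}{\det\Sigma}.$$

Equality holds exactly if $Z-W$ is Gaussian and independent of $\hat Z$. The function $\operatorname{tr}\Sigma-\theta\log\det\Sigma$ is strictly convex. Its gradient $\mathrm{Id}-\theta\Sigma_*^{-1}$ at $\Sigma_*$ is negative semidefinite and annihilates $M-\Sigma_*$. Thus $\Sigma_*$ is its unique minimizer on $\{0\prec\Sigma\preceq M\}$. A minimizer of (13) therefore has $\hat Z=W$ and an independent error $Z-\hat Z\sim\mathcal N(0,\Sigma_*)$. Characteristic functions then determine the law of $\hat Z$.

Now for $\omega>0$ put

$$Z=(\sqrt\omega\,Y,X),\qquad\hat Z=\Big(\frac{\bar\beta}{\sqrt\omega}\tilde Y,G\Big),\qquad M=\begin{pmatrix}\omega&r\sqrt\omega\\r\sqrt\omega&1\end{pmatrix}.$$

On $\Pi$ we have $\mathbb EY^2=\mathbb E\tilde Y^2=1$, so $J_\theta$ differs from (13) by a constant. The minimizer of (13) belongs to $\Pi$ exactly if

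$$\omega\,[(M-\theta)_+]_{11}=\bar\beta^2. \tag{14}$$

The left-hand side is continuous in $\omega$ and lies between $\omega(\omega-\theta)$ and $\omega^2$. Hence (14) has a solution. For any solution, the minimizer of (13) is the unique minimizer of $J_\theta$ on $\Pi$.

If $(M-\theta)_+$ is singular, then $\hat Z$ lies on a line. Its first coordinate has positive variance, so $G$ is a multiple of $\tilde Y$.

Otherwise $M-\theta\succ0$. With $u=\bar\beta/\omega$, equation (14) reads $u^2=1-\theta/\omega$. Thus $\omega=\theta/(1-u^2)$ and $\bar\beta=\theta u/(1-u^2)$. Moreover,

$$\det(M-\theta)=\omega\big(u^2(1-\theta)-r^2\big)>0,$$

so (5) holds. Conversely, under (5) the value $\omega=\theta/(1-u^2)$ gives $M-\theta\succ0$ and solves (14).

In this case $\operatorname{Cov}(\hat Z)=\operatorname{Cov}(\hat Z,Z)=M-\theta$. Reading off the entries gives

$$\mathbb E[\tilde YG]=\frac ru,\qquad\mathbb E[G^2]=1-\theta,\qquad\mathbb E[\tilde YY]=u,\qquad\mathbb E(G-X)^2=\theta .$$

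The first two identities give the stated law of $(\tilde Y,G)$. The last two give

$$C=\theta+2\bar\beta(1-u)=\theta\,\frac{1+3u}{1+u}.$$

Finally, $e^{2I}=\det M/\theta^2=V/(\theta(1-u^2))$. This proves (6). ∎
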